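\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\cA}{\mathcal A}

\title{On the existence of smooth free energies for dissipative boundaries and materials with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonlinear laws with fading memory in which the force and its relaxation rate depend on the history in a $C^{1,1}$ way, through an influence function with finite first moment. We prove that the second law for periodic processes is necessary and sufficient for the existence, on every compact range of strains, of a free energy which is continuously Fr\'echet differentiable in a fading memory norm. For these laws the basic postulate of Coleman's thermodynamics thus follows from the second law. Examples show that the moment condition and the modulus of differentiability are optimal, and that the restriction to compact ranges cannot be removed. As an application we consider a cantilever beam carrying a dashpot and a dissipative law of this class which vanishes at rest and is uniformly Lipschitz in the history. The problem is well posed for all bounded histories, and the energy decays exponentially if the influence function does.
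\end{abstract}

\section{Introduction}

This paper is concerned with the energy stored by a system with memory. Our starting point is the cantilever beam
\begin{equation}\label{beam}
u_{tt}+u_{xxxx}=0 \ \text{ in } (0,1)\times\R^+,\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,
\end{equation}
controlled by a force which depends on the history of the tip displacement $q(t)=u(1,t)$:
\begin{equation}\label{control}
u_{xxx}(1,t)=\gamma_0\dot q(t)+S(q(t),q^t),\qquad q^t(s)=q(t-s),\quad s>0 .
\end{equation}
Lazzari and Nibbi \cite{LN} treated the linear law
\begin{equation}\label{linear}
S(e,w)=\int_0^\infty\lambda'(s)\,[w(s)-e]\dd s
\end{equation}
and pointed out the following difficulty. Thermodynamics requires only that the work done in a cycle be non-negative, that is
\begin{equation}\label{fourier}
\Lambda(\omega):=-\omega\int_0^\infty\lambda'(s)\sin(\omega s)\dd s\ge0 .
\end{equation}
The energy available to them under the strict form of \eqref{fourier} is, however, infinite on sinusoidal histories \cite{FGM}. To admit all bounded histories they had to use the Graffi--Volterra functional, or that of \cite{DFG}, and so to assume that $\lambda$ is decreasing and convex.

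Behind this lies a basic question of the thermodynamics of materials with memory, where $q$ is the strain and $S$ the stress. Coleman's theory \cite{Col} \emph{postulates} a free energy which is Fr\'echet differentiable on a weighted $L^2$ space of histories. Does the second law provide one?

Day \cite{Day69,Day72} and Coleman and Owen \cite{CO} deduced the existence of thermodynamic potentials from inequalities on cycles (see also \cite{Wil}). These potentials are extrema over sets of processes. In the general theory they are only semicontinuous, and differentiability with respect to the past history is not obtained. The Hahn--Banach approach surveyed in \cite{FL} concerns continuous functions of state. Explicit free energies are known for linear laws \cite{DGG,FG,AFG} and for special nonlinear classes \cite{GH,Gol,GG}. We know of no existence theorem for differentiable free energies of general nonlinear laws with memory. Even in finite dimension, a dissipative control system may have no $C^1$ storage function \cite{RS}.

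Here we answer the question in the affirmative. We assume that $S$ and its relaxation rate satisfy first and second order estimates governed by an influence function $k$ (Definition \ref{type}), and that
\begin{equation}\label{moment}
\int_0^\infty s\,k(s)\dd s<\infty .
\end{equation}
No sign, convexity, smallness or integral form is required. We prove that, if the work is non-negative on periodic processes, then on each compact range of strains there is a free energy of class $C^1$ on the space with weight $K(s)=\int_s^\infty k$. It satisfies Coleman's stress relation and dissipation inequality. For the law \eqref{linear} with $\lambda''>0$ one may take $K=-\lambda'$, which gives the Graffi--Volterra space.

We then return to the beam, with $\gamma_0>0$. For all such laws which vanish at rest and are uniformly Lipschitz in the history, we obtain well posedness for bounded histories, and exponential decay when $k$ decays exponentially.

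The existence theorem is sharp in three respects. For every non-increasing $k$ violating \eqref{moment}, some linear law with two components obeys the second law and has no continuous free energy. For every non-increasing $k$ satisfying \eqref{moment}, our modulus of differentiability cannot be improved; in particular a $C^2$ free energy need not exist. Finally, for smooth rapidly decreasing kernels $\lambda\ne0$ satisfying \eqref{fourier}, the law \eqref{linear} has a single non-negative free energy valid for all bounded histories if and only if
\begin{equation}\label{PW}
\int_{-\infty}^\infty\frac{\log\Lambda(\omega)}{1+\omega^2}\dd\omega>-\infty ,
\end{equation}
and this fails for $\lambda(s)=e^{-s^2}$.

Our construction begins with the recoverable work of Day and Willems. It is estimated by the closing argument used for sub-actions in ergodic optimization \cite{Bou}. The new step is the smoothing. It gives a counterpart, for infinite memory, of the theorems on smooth critical subsolutions in weak KAM theory \cite{FS,Ber,Zav}. It uses a device familiar from \cite{BT}, namely the comparison of an upper envelope with averages of its translates.

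The paper is organized as follows. In Section \ref{sec:free} we construct the free energy. Section \ref{sec:decay} deals with the beam. In Section \ref{sec:nec} we prove the three statements of sharpness.

\section{Free energy}\label{sec:free}

The strain takes values in an open convex set $U\subset\R^d$ which, after a translation, contains the origin. A \emph{range} is a compact convex set $Q\subset U$ with $0$ in its interior. We denote by $\PP(Q)$ the set of measurable histories $w:\R^+\to Q$, and by $e^\dagger$ the constant history with value $e$. A \emph{process} is a measurable map $q$ from $\R$ to some range. For every integrable weight $\rho$, the map $t\mapsto q^t$ is continuous in $L^1(\rho\dd s)$. Integrals of weights and histories without limits are taken over $\R^+$, and
\[
\Delta^2_VF(X)=F(X+V)+F(X-V)-2F(X).
\]

\begin{definition}
Let $\rho$ be a positive weight. A functional $F(z,w)$, with $z$ in $U$ or in $U\times U$, is of class $\MM(\rho)$ if for every range $Q$ there is $C_Q$ such that
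\begin{align}
|F(z+\zeta,w+h)-F(z,w)|&\le C_Q\Big(|\zeta|+\int\rho|h|\Big),\label{M1}\\
|\Delta^2_{(\zeta,h)}F(z,w)|&\le C_Q\Big(|\zeta|^2+\int\rho|h|^2\Big),\label{M2}
\end{align}
whenever all the arguments of $F$ have values in $Q$.
\end{definition}

\begin{definition}\label{type}
Let $k\in L^1(\R^+)$ be positive and let $K(s)=\int_s^\infty k$. An $\R^d$-valued law $S(e,w)$ has \emph{memory of type $k$} if $S\in\MM(K)$ and there is $R\in\MM(k)$, the \emph{relaxation rate}, such that
\begin{equation}\label{rate}
S(e,q^{t_2})-S(e,q^{t_1})=\int_{t_1}^{t_2}R(e,q(t),q^t)\dd t
\end{equation}
for every $e\in U$, every process $q$ and all $t_1<t_2$.
\end{definition}

For the law \eqref{linear} we have $R(e,e',w)=\lambda'(0)e'+\int\lambda''w$, and any integrable positive $k\ge|\lambda''|$ will do. Another example is an arbitrary smooth function of $e$ and of finitely many integrals $\int a_i(s)\varphi_i(w(s))\dd s$, with $\varphi_i$ smooth and $a_i\in W^{1,1}(\R^+)$. Here one takes $k\ge\sum_i(|a_i|+|a_i'|)$.

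If a process is absolutely continuous on $[t_1,t_2]$, the work done is
\[
W(q;t_1,t_2)=\int_{t_1}^{t_2}S(q(t),q^t)\cdot\dot q(t)\dd t .
\]

\begin{definition}
The law $S$ is \emph{dissipative} if $W(q;0,T)\ge0$ for every $T>0$ and every Lipschitz $T$-periodic process. A \emph{free energy on $Q$} is a function $\psi:Q\times\PP(Q)\to\R$ such that
\begin{equation}\label{DI}
\psi(q(t_2),q^{t_2})-\psi(q(t_1),q^{t_1})\le W(q;t_1,t_2)
\end{equation}
for every $Q$-valued process which is absolutely continuous on $[t_1,t_2]$.
\end{definition}

We first remove the rate $\dot q$ from the work, by the classical use of very fast cycles (compare \cite{Day72,CO}). Put
\begin{equation}\label{PhiL}
\Phi(e,w)=\int_0^1S(\theta e,w)\cdot e\dd\theta,\qquad
L(e,w)=-\int_0^1R(\theta e,e,w)\cdot e\dd\theta .
\end{equation}

\begin{lemma}\label{lem:split}
Let $S$ be dissipative, with memory of type $k$, and let \eqref{moment} hold. Then $\Phi\in\MM(K)$, $L\in\MM(k)$, $\partial_e\Phi=S$ and
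\begin{equation}\label{split}
W(q;t_1,t_2)=\Big[\Phi(q(t),q^t)\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}L(q(t),q^t)\dd t .
\end{equation}
Moreover $\int_0^TL(q(t),q^t)\dd t\ge0$ for every measurable $T$-periodic process.
\end{lemma}

\begin{proof}
Condition \eqref{moment} means that $K\in L^1$. The estimates \eqref{M1}--\eqref{M2} for $\Phi$ and $L$ follow from those for $S$ and $R$, the product rule for differences, and the Cauchy--Schwarz inequality.

Let $\gamma:\R\to U$ be Lipschitz and $1$-periodic, and let $q$ be a Lipschitz $T$-periodic process with $q(0)=\gamma(0)$. Fix $n\in\mathbb N$. Let $q_\varepsilon$ be the $(T+\varepsilon)$-periodic process equal to $q$ on $[-T,0]$ and to $\gamma(nt/\varepsilon)$ on $[0,\varepsilon]$. As $\varepsilon\to0$, $q_\varepsilon\to q$ locally uniformly outside $T\mathbb Z$. Hence $q_\varepsilon^{t_\varepsilon}\to q^t$ in $L^1(K\dd s)$ whenever $t_\varepsilon\to t$. By dominated convergence,
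\[
0\le W(q_\varepsilon;-T,\varepsilon)\longrightarrow W(q;-T,0)+n\oint_\gamma S(e,q^0)\cdot{\rm d}e .
\]
Letting $n\to\infty$, and then reversing $\gamma$, we see that the circulation vanishes. If a range $Q$ contains $\gamma$, the $Q$-valued histories $q^0$ so obtained are dense in $\PP(Q)$ for the norm of $L^1(K\dd s)$. Thus $S(\cdot,w)$ is a gradient for every $w$, and $\partial_e\Phi=S$.

By \eqref{rate}, the function $(e,t)\mapsto\Phi(e,q^t)$ is $C^1$ on $U\times[t_1,t_2]$, and its $t$-derivative at $e=q(t)$ is $-L(q(t),q^t)$. The chain rule gives \eqref{split}. The last assertion follows for Lipschitz processes from \eqref{split}, and in general by mollification.
\end{proof}

Let $\HH=L^2(\R^+,K\dd s;\R^d)$. Under \eqref{moment} this space contains all bounded histories and embeds in $L^1(K\dd s)$. For $V=(\zeta,h)\in\R^d\times\HH$ we set
\[
\|V\|^2=|\zeta|^2+\int K|h|^2,\qquad
\Omega(h)=\int_0^\infty\min\big\{|h(s)|^2,\,K(s)|h(s)|\big\}\dd s .
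\]
For every $N>0$,
\begin{equation}\label{small}
\Omega(h)\le\frac{\|h\|_\HH^2}{K(N)}+\|h\|_\HH\Big(\int_N^\infty K\Big)^{1/2},
\end{equation}
so that $\Omega(h)=o(\|h\|_\HH)$ as $h\to0$. We can now state our main result.

\begin{theorem}\label{main}
Let $S$ have memory of type $k$ and let \eqref{moment} hold. Then $S$ is dissipative if and only if it has a free energy on every range. In this case, for every range $Q$ there is $\psi:\R^d\times\HH\to\R$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $\psi$ is Fr\'echet differentiable, with bounded and uniformly continuous derivative. For all $X$ and $V=(\zeta,h)$,
\begin{align}
|\psi(X+V)-\psi(X)|&\le C\Big(|\zeta|+\int K|h|\Big),\label{lip}\\
|\psi(X+V)-\psi(X)-\psi'(X)V|&\le C\big(|\zeta|^2+\Omega(h)\big).\label{taylor}
\end{align}
\item[\rm(ii)] $\psi$ is a free energy on $Q$, and $S=\partial_e\psi$ on $Q\times\PP(Q)$. Along every Lipschitz $Q$-valued process, $\partial_w\psi(q(t),q^t)\,\dot q^t\le0$.
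\item[\rm(iii)] For $e\in Q$ and $w\in\PP(Q)$ we have $\psi(e,e^\dagger)\le\psi(e,w)$ and $\frac{\rm d}{{\rm d}e}\psi(e,e^\dagger)=S(e,e^\dagger)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Applied to one period, \eqref{DI} gives dissipativity. Conversely, let $S$ be dissipative and fix $Q$.

\emph{Step 1: truncation.} Choose $\vartheta\in C_c^\infty(U)$ with $0\le\vartheta\le1$ and $\vartheta=1$ near $Q$. The map $\pi(e)=\vartheta(e)e$ sends $\R^d$ into a range $Q'$. Define
\[
\tilde\Phi(e,w)=\Phi(\pi(e),\pi\circ w),\qquad\tilde L(e,w)=L(\pi(e),\pi\circ w).
\]
We can write $\pi(e\pm\zeta)=m\pm g$ with $m\in Q'$, $|g|\le C|\zeta|$ and $|m-\pi(e)|\le C|\zeta|^2$, and the same holds pointwise for histories. Apply \eqref{M2} at $m$, and \eqref{M1} between $m$ and $\pi(e)$. It follows that $\tilde\Phi$ and $\tilde L$ satisfy \eqref{M1}--\eqref{M2} on the whole of $\R^d\times L^\infty(\R^+)$, with weights $K$ and $k$ respectively, and with a single constant $A$.

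Let $\mathcal C$ be the set of functions $\chi:L^\infty(\R^+)\to(-\infty,0]$ such that, for all $q\in L^\infty(\R)$, $t_1<t_2$ and $w,h\in L^\infty(\R^+)$,
\begin{align}
\chi(q^{t_2})&\le\chi(q^{t_1})+\int_{t_1}^{t_2}\tilde L(q(t),q^t)\dd t,\label{Ca}\\
|\chi(w+h)-\chi(w)|&\le A\int K|h|,\label{Cb}\\
\Delta^2_h\chi(w)&\ge-A\int K|h|^2.\label{Cc}
\end{align}
Each of these three conditions is preserved by finite-valued pointwise suprema.

\emph{Step 2: $\mathcal C$ is not empty.} Let $q\in L^\infty(\R)$, and let $p$ be the $T$-periodic function equal to $q$ on $[0,T)$. For $0<t<T$ the histories $q^t$ and $p^t$ agree on $(0,t)$. Since $Q'$ is bounded, \eqref{M1} gives
\[
|\tilde L(q(t),q^t)-\tilde L(p(t),p^t)|\le CK(t),
\]
with $C$ independent of $q$ and $T$. By Lemma \ref{lem:split}, applied to $\pi\circ p$, the function
\[
\chi_0(w)=\sup\Big\{-\int_0^T\tilde L(q(t),q^t)\dd t\;:\;T\ge0,\ q\in L^\infty(\R),\ q^0=w\Big\}
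\]
satisfies $0\le\chi_0\le C\int K$. Concatenation of processes gives \eqref{Ca}. If $T$ and the values of $q$ on $[0,T]$ are fixed, the quantity in braces satisfies \eqref{Cb} and \eqref{Cc} as a function of $w$, because $\int_0^Tk(t+s)\dd t\le K(s)$. Hence $\chi_0-\sup\chi_0\in\mathcal C$.

\emph{Step 3: the largest element of $\mathcal C$.} Let $\chi$ be the pointwise supremum of $\mathcal C$. Then $\chi\in\mathcal C$. For $h\in L^2\cap L^\infty(\R^+)$ put
\[
c(h)=A\int_0^\infty\big[1+K(0)-K(s)\big]|h(s)|^2\dd s,
\]
and define
\[
\chi^\sharp(w)=\frac12\sup_{h\in L^2\cap L^\infty}\big[\chi(w+h)+\chi(w-h)-c(h)\big].
\]
Clearly $\chi\le\chi^\sharp\le0$, and $\chi^\sharp$ inherits \eqref{Cb} and \eqref{Cc}. We claim that it also satisfies \eqref{Ca}.

Given $q$, $t_1<t_2$ and $h$, let $\eta(t)=h(t_2-t)$ for $t<t_2$ and $\eta(t)=0$ otherwise, so that $\eta^{t_2}=h$. Since $K'=-k$,
\[
\frac{\rm d}{{\rm d}t}\,c(\eta^t)=A\Big(|\eta(t)|^2+\int k|\eta^t|^2\Big)\ge\Delta^2_{(\eta(t),\eta^t)}\tilde L(q(t),q^t)\qquad\text{a.e.}
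\]
Adding the inequalities \eqref{Ca} for $\chi$ along $q+\eta$ and $q-\eta$, we get
\begin{multline*}
\chi(q^{t_2}+h)+\chi(q^{t_2}-h)-c(h)\\
\le\chi(q^{t_1}+\eta^{t_1})+\chi(q^{t_1}-\eta^{t_1})-c(\eta^{t_1})+2\int_{t_1}^{t_2}\tilde L(q(t),q^t)\dd t .
\end{multline*}
The first three terms on the right add up to at most $2\chi^\sharp(q^{t_1})$. Taking the supremum over $h$ proves the claim. Thus $\chi^\sharp\in\mathcal C$, and maximality gives $\chi^\sharp\le\chi$. In other words,
\begin{equation}\label{concave}
\Delta^2_h\chi(w)\le c(h)\le A\big(1+K(0)\big)\int|h|^2 .
\end{equation}

\emph{Step 4: differentiability.} Set $\psi(e,w)=\tilde\Phi(e,w)+\chi(w)$. It satisfies \eqref{lip}, so it extends by continuity to $\R^d\times\HH$. The weight $K$ is bounded. By \eqref{Cc}, \eqref{concave} and truncation of the histories, there is therefore $C_0$ such that
\[
-2C_0\|V\|^2\le\Delta^2_V\psi(X)\le C_0\Big(|\zeta|^2+\int|h|^2\Big)
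\]
for all $X,V\in\R^d\times\HH$. The continuous function $\psi+C_0\|\cdot\|^2$ is then convex, and has a subgradient at $X$. So there is a continuous linear form $\ell$ such that
\[
r_X(V):=\psi(X+V)-\psi(X)-\ell(V)\ge-C_0\|V\|^2 .
\]
Replacing $V$ by $tV$ and letting $t\to0^\pm$ shows that $|\ell(V)|$ is bounded by the right-hand side of \eqref{lip}. Since $r_X(V)+r_X(-V)=\Delta_V^2\psi(X)$, we also have
\[
|r_X(V)|\le C\Big(|\zeta|^2+\int|h|^2\Big).
\]
Now let $h_1=h$ where $|h|\le K$, let $h_1=0$ elsewhere, and put $h_2=h-h_1$. Then
\[
|r_X(V)|\le|r_X(\zeta,h_1)|+C\int K|h_2|\le C\big(|\zeta|^2+\Omega(h)\big).
\]
By \eqref{small}, $r_X(V)=o(\|V\|)$ uniformly in $X$. Hence $\psi'(X)=\ell$ and \eqref{taylor} holds. Uniform continuity of $\psi'$ follows by taking $\|Y\|=\|V\|$ in the identity
\[
[\psi'(X+V)-\psi'(X)]Y=r_X(V+Y)-r_X(V)-r_{X+V}(Y).
\]

\emph{Step 5: thermodynamic properties.} The map $\pi$ is the identity near $Q$. So \eqref{split} and \eqref{Ca} give \eqref{DI}, and $\partial_e\psi=\partial_e\Phi=S$ on $Q\times\PP(Q)$. If $q$ is Lipschitz, then $t\mapsto q^t$ is $C^1$ in $\HH$ with derivative $\dot q^t$, and the chain rule completes the proof of (ii).

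Continue a history $w$ by the constant value $e$. No work is done, and the history tends to $e^\dagger$ in $\HH$. This gives the inequality in (iii). For $e$ in the interior of $Q$ it follows that $\partial_w\psi(e,e^\dagger)=0$, whence the equality in (iii). It extends to $Q$ by continuity.
\end{proof}

\begin{remark}
The theorem covers non-isothermal homogeneous processes. Let $\mathsf E$ be the strain, $\mathsf T$ the conjugate stress, $\theta$ the temperature and $\epsilon$ the internal energy. Take $q=(\mathsf E,1/\theta)$ and $S=(\mathsf T/\theta,\epsilon)$. The heating is $r=\dot\epsilon-\mathsf T\cdot\dot{\mathsf E}$, and over a period $\oint(r/\theta)\dd t=-W$. Dissipativity is thus the Clausius inequality. The Helmholtz free energy $\theta\psi$ is of class $C^1$, and the entropy $\eta=\epsilon/\theta-\psi$ satisfies $\dot\eta\ge r/\theta$ along $Q$-valued processes.
\end{remark}

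\begin{remark}
Write $\Omega(\varepsilon)$ for the value of $\Omega$ on a history of constant modulus $\varepsilon$. As $\varepsilon\to0$, it is of order $\varepsilon^2\log(1/\varepsilon)$ for exponential $K$, and of order $\varepsilon^{2-1/p}$ for $K=(1+s)^{-p}$, $p>1$. Note also that $\psi$ is a function of the history, as in \cite{Col}. We do not claim that it depends only on the minimal state of \cite{DFG}.
\end{remark}

\section{Well posedness and exponential decay}\label{sec:decay}

Let $d=1$, $U=\R$ and $\gamma_0>0$. We call \emph{problem $P$} the system \eqref{beam}--\eqref{control} with data
\[
u(\cdot,0)=u_0\in H^2(0,1),\qquad u_t(\cdot,0)=v_0\in L^2(0,1),\qquad q^0=w_0\in L^\infty(\R^+),
\]
where $u_0(0)=u_0'(0)=0$. We assume that the memory force vanishes at rest and that the dependence on the history is uniformly Lipschitz:
\begin{equation}\label{global}
\begin{gathered}
S(e,e^\dagger)=0,\qquad|S(e,w+h)-S(e,w)|\le C\int K|h|,\\
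|R(e,e',w+h)-R(e,e',w)|\le C\int k|h|,
\end{gathered}
\end{equation}
with $C$ independent of the range. The law \eqref{linear} has these properties when $k\ge|\lambda''|$. We put
\[
E(t)=\frac12\int_0^1\big(u_t^2+u_{xx}^2\big)\dd x,\qquad N(t)=\int_0^\infty K(s)|q(t-s)-q(t)|^2\dd s,
\]
and note that $q(t)^2\le E(t)$ for $t\ge0$.

Consider first the linear problem in which $S(q(t),q^t)$ is replaced by a given $f\in L^2(0,T)$. It has a unique weak solution $u\in C([0,T];H^2)\cap C^1([0,T];L^2)$ with $q\in H^1(0,T)$. This solution is a limit of regular solutions and satisfies
\begin{equation}\label{balance}
E(t)+\gamma_0\int_0^t\dot q^2\dd\tau=E(0)-\int_0^tf\dot q\dd\tau
\end{equation}
(see \cite{WT}). Solutions of problem $P$ are understood in this sense, with $f(t)=S(q(t),q^t)$. The multiplier used in \cite{Chen,LN} gives
\[
\frac{\rm d}{{\rm d}t}\int_0^1xu_tu_x\dd x\le-E+\frac12\dot q^2+\frac14(\gamma_0\dot q+f)^2,\qquad\Big|\int_0^1xu_tu_x\dd x\Big|\le E .
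\]
For large $M$ the functional $ME+\int_0^1xu_tu_x\dd x$ is therefore equivalent to $E$, and its derivative is at most $-E+Cf^2$. By density, all weak solutions satisfy
\begin{equation}\label{ISS}
E(t)\le Ce^{-ct}E(0)+C\int_0^te^{-c(t-\tau)}f(\tau)^2\dd\tau
\end{equation}
for some $c>0$.

\begin{theorem}\label{wp}
Let $\gamma_0>0$, and let $S$ be dissipative, with memory of type $k$, and satisfy \eqref{moment} and \eqref{global}. Then problem $P$ has a unique global solution, and $q$ takes values in some range $Q$. Let $\psi$ be given by Theorem \ref{main} for this range, with $\psi(0,0)=0$. Then the total energy
\[
\Psi(t)=E(t)+\psi(q(t),q^t)
\]
is the sum of two non-negative terms, is non-increasing, and tends to zero.
\end{theorem}

\begin{proof}
For the linear problem, \eqref{balance} yields
\[
\sup_{[0,T]}|q-q(0)|\le C\sqrt T\Big(\sqrt{E(0)}+\sqrt T\sup_{[0,T]}|f|\Big).
\]
Consider the continuous functions $p$ on $[0,T]$ with $p(0)=u_0(1)$ and $|p-p(0)|\le1$, continued into the past by $w_0$. Send $p$ to the tip displacement produced by $f(t)=S(p(t),p^t)$. By \eqref{M1} this is a contraction of that set into itself, for a time $T$ which depends only on bounds for $E(0)$ and $\|w_0\|_\infty$. This gives local existence and uniqueness.

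Given a solution on $[0,T]$, let $\bar q$ be equal to $q$ on $[0,T]$ and to $q(0)$ for $t<0$. Apply Theorem \ref{main} on a range containing its values. By (iii) and \eqref{global}, $\psi(e,e^\dagger)$ is constant and is the minimum of $\psi$ on that range. Hence $W(\bar q;0,T)\ge0$. On the other hand, \eqref{PhiL}, \eqref{split} and \eqref{global} give
\[
|W(q;0,T)-W(\bar q;0,T)|\le C\sup_{[0,T]}|q|\int K|w_0-q(0)|\le C\sup_{[0,T]}\sqrt{E}\,\sqrt{N(0)},
\]
where $C$ depends neither on $T$ nor on the data. Inserting this in \eqref{balance}, we obtain
\begin{equation}\label{apriori}
\sup_{[0,T]}E+\int_0^T\dot q^2\dd t\le C\,[E(0)+N(0)].
\end{equation}
So the solution is global, $q$ is bounded and $\dot q\in L^2(\R^+)$.

Monotonicity of $\Psi$ follows from \eqref{DI} and \eqref{balance}. For fixed $s$ we have $q(t)-q(t-s)\to0$, so $N(t)\to0$ by dominated convergence. Finally, by \eqref{global}, \eqref{lip} and (iii),
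\begin{equation}\label{fN}
f(t)^2\le CN(t),\qquad0\le\psi(q(t),q^t)\le C_Q\sqrt{N(t)} .
\end{equation}
Together with \eqref{ISS}, this shows that $\Psi(t)\to0$.
\end{proof}

\begin{theorem}
Under the hypotheses of Theorem \ref{wp}, let $\int_0^\infty e^{\delta s}k(s)\dd s<\infty$ for some $\delta>0$, and put
\[
\mathcal E(t)=E(t)+N_\delta(t),\qquad N_\delta(t)=\int_0^\infty e^{-\delta s}|q(t-s)-q(t)|^2\dd s .
\]
There are $c_1,c_2>0$, independent of the data, such that $\mathcal E(t)\le c_2e^{-c_1t}\mathcal E(0)$. In particular, $\Psi$ decays exponentially.
\end{theorem}

\begin{proof}
Since $K(s)\le Ce^{-\delta s}$, we have $N\le CN_\delta$. Moreover
\[
\dot N_\delta=-\delta N_\delta+2\dot q(t)\int_0^\infty e^{-\delta s}[q(t)-q(t-s)]\dd s\le-\frac\delta2N_\delta+C\dot q^2 .
\]
Take any $t\ge0$ as the initial time. Using in turn \eqref{apriori}, the last inequality, \eqref{fN} and \eqref{ISS}, we get
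\[
\sup_{\tau\ge t}\mathcal E(\tau)+\int_t^\infty\mathcal E(\tau)\dd\tau\le C_1\mathcal E(t).
\]
Therefore $T\mathcal E(t+T)\le C_1\int_t^{t+T}\mathcal E\le C_1^2\mathcal E(t)$. We choose $T=2C_1^2$ and iterate. The statement on $\Psi$ follows from \eqref{fN}.
\end{proof}

\section{Necessary conditions}\label{sec:nec}

We first show that neither \eqref{moment} nor \eqref{taylor} can be improved. We say that a free energy \emph{has fading memory} if $\psi(0,\cdot)$ is continuous at the zero history in $L^2(\rho\dd s)$, for some positive integrable $\rho$. Continuing a history by the value $0$ then gives
\begin{equation}\label{minimum}
\psi(0,w)\ge\psi(0,0).
\end{equation}

\begin{theorem}\label{sharp}
Let $k$ be positive, non-increasing and integrable, and let $U=\R^2$, $Q=[-1,1]^2$. There is a dissipative linear law $S(e,w)=\int gw$, with an integrable matrix kernel $g$ and with memory of type $k$, for which the following holds.
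\begin{enumerate}
\item[\rm(i)] If \eqref{moment} fails, no free energy on $Q$ has fading memory.
\item[\rm(ii)] If \eqref{moment} holds, there are $c>0$, positive numbers $\varepsilon_j\to0$ and histories $w_j$ with $|w_j|\le\varepsilon_j$, such that every free energy on $Q$ with fading memory satisfies
\[
\psi(0,w_j)-\psi(0,0)\ge c\,\Omega(\varepsilon_j).
\]
\end{enumerate}
\end{theorem}

In case (ii), \eqref{minimum} forces $\partial_w\psi(0,0)=0$ whenever this derivative exists, so \eqref{taylor} is attained up to a constant. Since $\Omega(\varepsilon)/\varepsilon^2\to\infty$, none of these free energies is $C^{1,1}$ or $C^2$ near the rest state, even in the supremum norm.

\begin{proof}
Multiplying $k$ by a constant, we may suppose $K(0)\le1$. Put $k_1(s)=k(s+1)$. Given $1=N_1<N_2<\dots\to\infty$, let
\[
I_j=[N_j,N_{j+1}),\qquad\varepsilon_j=\int_{I_j}k_1,\qquad\mu_j=\varepsilon_j\int_{I_j}s\,k_1(s)\dd s .
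\]
If \eqref{moment} fails, we choose the $N_j$ so that $\mu_j\ge j$. If it holds, put $\varepsilon=K(N_j+1)\ge\varepsilon_j$. As $N_{j+1}\to\infty$,
\[
\mu_j\to N_j\varepsilon^2+\varepsilon\int_{N_j+1}^\infty K=\Omega(\varepsilon)-\varepsilon^2\ge\tfrac12\Omega(\varepsilon),
\]
so we can arrange that $\mu_j\ge\Omega(\varepsilon_j)/3$. In both cases $\varepsilon_j\to0$. It is therefore enough to find a law and histories with $|w_j|\le\varepsilon_j$ such that every free energy with fading memory satisfies
\begin{equation}\label{goal}
\psi(0,w_j)-\psi(0,0)\ge\mu_j/5 .
\end{equation}

\emph{Step 1: the law.} For frequencies $\omega_j\ge2^jN_{j+1}$, to be chosen below, let
\[
a_j(s)=k_1(s)\cos(\omega_js)\mathbf 1_{I_j}(s),\qquad a=\sum_ja_j,\qquad\check a(s)=a(-s),\qquad b=\tfrac12\mathbf 1_{[-1,1]} .
\]
Then $\|a\|_{L^1}\le1$. For $q=(q_1,q_2)\in L^2(\R)$ define
\[
\cA(q)=\langle r-b*r,r\rangle_{L^2},\qquad r=q_2-\check a*q_1 ,
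\]
so that $0\le\cA(q)\le2\|r\|^2_{L^2}$. Expanding, we find
\begin{equation}\label{AL}
\cA(q)=\int_\R L(q(t),q^t)\dd t,\qquad L(e,w)=e_2^2-e\cdot\int mw .
\end{equation}
The entries of the matrix $m$ are restrictions to $\R^+$ of linear combinations of $b$, $a$, $b*a$, $a*\check a$, $b*a*\check a$ and their reflections. By monotonicity, $|a(s)|$ and $|a*\check a(s)|$ are at most $k_1(|s|)$. Hence $|m|\le Ck$. Since $\int_\R b=1$, the symbol of $\cA$ vanishes at zero frequency, which means that $e\cdot(\int m)e=e_2^2$.

Put $g(s)=-\int_s^\infty m$, so that $|g|\le CK$. We check that $g\in L^1$ even when \eqref{moment} fails. By the second mean value theorem, $|\int_s^\infty a_j|\le2k(1)/\omega_j$, and this integral vanishes for $s>N_{j+1}$. So $a$, like $b$, is the sum of a multiple of the Dirac mass and the distributional derivative of an integrable function. Integrable functions of this form are stable under reflection and convolution, and their tail integrals belong to $L^1(\R^+)$. Hence $g\in L^1$.

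The law $S(e,w)=\int gw$ has relaxation rate $g(0)e'+\int mw$, so its memory is of type $k$. Differentiation shows that \eqref{split} holds with $\Phi=e\cdot\int gw$ and with $L$ as in \eqref{AL}. The expansion \eqref{AL} is also valid over one period of a periodic process, and so $S$ is dissipative.

\emph{Step 2: recoverable work.} Let
\[
x_j(t)=\cos(\omega_jt)\mathbf 1_{[0,N_{j+1}]}(t),\qquad y_j(t)=\varepsilon_j\cos(\omega_jt)\mathbf 1_{[-N_{j+1},0)}(t),\qquad z_j=(\check a*x_j)\mathbf 1_{\{t<0\}},
\]
and let $w_j(s)=(0,y_j(-s))$. Suppose that $q^0=w_j$, and that for $t\ge0$ the process $q$ is Lipschitz, $Q$-valued, and vanishes at $0$ and for $t\ge N_{j+1}$. By \eqref{DI}, \eqref{minimum}, \eqref{split} and \eqref{AL},
\[
\psi(0,w_j)-\psi(0,0)\ge-W(q;0,N_{j+1})=\cA\big((0,y_j)\big)-\cA(q).
\]
By approximation in $L^2$, the inequality between the outer terms also holds when $q=(x_j,\check a*x_j)$ for $t\ge0$. For this process $r=y_j-z_j$. Therefore
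\[
\psi(0,w_j)-\psi(0,0)\ge F_j(a):=2\langle y_j-b*y_j,z_j\rangle_{L^2}-2\|z_j\|_{L^2}^2 .
\]

\emph{Step 3: the frequencies.} Let $f_1\in L^1$ and $f_2\in L^2$. If one of them is multiplied by $\cos\omega t$, their convolution tends to zero in $L^2$ as $\omega\to\infty$, by the Plancherel and Riemann--Lebesgue theorems. We use this to choose the $\omega_j$ inductively so that
\begin{equation}\label{induction}
F_i(a_1+\dots+a_j)>\mu_i/5\qquad\text{for all }i\le j .
\end{equation}
For $i<j$ the inequality persists when $\omega_j$ is large, since $\check a_j*x_i\to0$. For $i=j$, both $b*y_j$ and $\check a_l*x_j$, $l<j$, tend to zero. Moreover, in $L^2(\R^+)$,
\[
(\check a_j*x_j)(-s)-\tfrac12\kappa_j(s)\cos(\omega_js)\to0,\qquad\kappa_j(s)=\int_{I_j\cap(s,\infty)}k_1 .
\]
Since $\kappa_j\le\varepsilon_j$ and $\varepsilon_j\int\kappa_j=\mu_j$, it follows that
\[
F_j(a_1+\dots+a_j)\to\frac{\varepsilon_j}2\int\kappa_j-\frac14\int\kappa_j^2\ge\frac{\mu_j}4 .
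\]
This proves \eqref{induction}. Each $F_i$ is continuous on $L^1$, so letting $j\to\infty$ gives \eqref{goal}.
\end{proof}

It remains to discuss the dependence on the range, which we do for the law \eqref{linear}. The use of a factorization of $\Lambda$ to compute the recoverable work is classical \cite{DGG,FG}. Here $\Lambda$ may have zeros of infinite order, and we need the following estimate. It is related to the results of Havin and Shamoyan \cite{HS} on the smoothness of outer functions.

\begin{lemma}\label{outer}
Let $\Lambda\in C^4(\R)$ be non-negative and bounded with its first four derivatives, and let \eqref{PW} hold. Let $F$ be the outer function of the upper half-plane with $|F|^2=\Lambda$ on $\R$. Then $F$ is locally H\"older continuous on $\R$ with every exponent $\alpha<1$.
\end{lemma}

\begin{proof}
We may suppose $\Lambda\le1$. Let $z=\xi+iy$, with $\xi$ in a bounded interval and $0<y<1/2$. By the Hardy--Littlewood criterion it suffices to show that $|F'(z)|\le C\log^2(1/y)$.

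Put $\sigma=\sqrt{\Lambda(\xi)}$. Since $\Lambda'^2\le2\|\Lambda''\|_\infty\Lambda$, the function $\sqrt\Lambda$ is Lipschitz. Its Poisson integral majorizes $|F|$, so
\[
|F(z)|\le\sigma+Cy\log(1/y).
\]
If $\sigma\le y$, we conclude by Cauchy's estimate on the disc of radius $y/2$ about $z$. If $\sigma>y$, then $|F(z)|\le C\sigma\log(1/y)$, while
\[
\Big|\frac{F'(z)}{F(z)}\Big|\le\frac1{2\pi}\int_\R\frac{|\log(\Lambda(x)/\sigma^2)|}{|x-z|^2}\dd x .
\]
We show that this integral is at most $C\sigma^{-1}\log(1/y)$. Let $c>0$ be a small constant.

For $|x-\xi|\le c\sigma$ the numerator is at most $C|x-\xi|/\sigma$, which gives the required bound. Elsewhere we use $\log^+(\Lambda/\sigma^2)\le2\log(1+C|x-\xi|/\sigma)$, and this part contributes at most $C/\sigma$. By \eqref{PW}, the contribution of $\log^+(\sigma^2/\Lambda)$ over $|x-\xi|\ge c\sqrt\sigma$ is also at most $C/\sigma$.

For the remaining region, let $J$ be an interval centred at $\xi$ with $|J|\le4c\sqrt\sigma$. Suppose that $\Lambda\le\tau$ on a subset of $J$ of measure $\nu|J|>0$. This subset contains four points at mutual distances at least $\nu|J|/8$. Lagrange interpolation at these points gives
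\[
\sigma^2\le C\tau\nu^{-3}+C|J|^4 .
\]
For small $c$ the last term is at most $\sigma^2/2$, so $\nu\le C(\tau/\sigma^2)^{1/3}$. Consequently $\int_J\log^+(\sigma^2/\Lambda)\le C|J|$. Summing over dyadic intervals, the region $c\sigma\le|x-\xi|\le c\sqrt\sigma$ contributes at most $C/\sigma$.
\end{proof}

A function $\psi:\R\times L^\infty(\R^+)\to\R$ will be called a \emph{global free energy} if it is a free energy on every range.

\begin{theorem}\label{quadratic}
Let $\lambda\in C^\infty([0,\infty))$ be rapidly decreasing with all its derivatives, not identically zero, and satisfy \eqref{fourier}. For the law \eqref{linear} the following are equivalent.
\begin{enumerate}
\item[\rm(a)] There is a global free energy with $\psi(0,\cdot)$ bounded from below.
\item[\rm(b)] There is a non-negative quadratic global free energy which is continuous on the space $\R\times L^2((1+s)^{-p}\dd s)$ for every $1<p<2$.
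\item[\rm(c)] Condition \eqref{PW} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Identity \eqref{split} holds with
\[
\Phi(e,w)=\tfrac12\lambda(0)e^2+e\int\lambda'w,\qquad L(e,w)=e\int\lambda''(e-w),
\]
and $\Lambda(\omega)=\int_0^\infty\lambda''(s)(1-\cos\omega s)\dd s$. For $q\in L^2(\R)$, with $\hat q(\omega)=\int_\R e^{i\omega t}q(t)\dd t$, we have
\[
\cA(q):=\int_\R L(q(t),q^t)\dd t=\frac1{2\pi}\int_\R\Lambda|\hat q|^2\dd\omega .
\]
If a bounded history $w$ is continued by a bounded function $v$ supported in $[0,T]$, then
\begin{equation}\label{recover}
-\int_0^TL\dd t=B(w,v)-\cA(v),\qquad B(w,v)=\int_0^\infty\!\!\int_0^\infty\lambda''(t+s)v(t)w(s)\dd s\dd t .
\end{equation}
When $w$ has compact support, $B(w,v)=-2\cA(\check w,v)$. Here $\check w(t)=w(-t)\mathbf 1_{\{t<0\}}$, and $\cA(\cdot,\cdot)$ is the symmetric bilinear form of $\cA$.

Clearly (b) implies (a). Assume (a). By \eqref{DI}, for each $w$ the quantity \eqref{recover} is bounded above as $v$ varies in $C_c^\infty(0,\infty)$. Rescaling $v$ and applying the uniform boundedness principle, we get
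\begin{equation}\label{UB}
|B(w,v)|\le C\|w\|_\infty\,\cA(v)^{1/2}.
\end{equation}
Suppose that \eqref{PW} fails, and let $f\in L^2(\Lambda\dd\omega)$ be orthogonal to all the $\hat v$. Then $f\Lambda\in L^2$ is the transform of a function supported on a half-line. By the Paley--Wiener theorem \cite[Theorem XII]{PWb}, either $f\Lambda=0$ or $\log|f\Lambda|/(1+\omega^2)$ is integrable. The latter is excluded by $2\log|f\Lambda|\le|f|^2\Lambda+\log\Lambda$. So the $\hat v$ span a dense subspace of $L^2(\Lambda\dd\omega)$.

Since $\Lambda$ is even, every compactly supported $\check w$ can then be approximated by real $v$ in the seminorm $\cA^{1/2}$. From \eqref{UB} we obtain $\cA(\check w)\le C\|w\|_\infty^2$. But $\Lambda(\omega_0)>0$ for some $\omega_0\neq0$, and $w=\cos(\omega_0s)\mathbf 1_{[0,n]}$ has $\cA(\check w)\sim n\Lambda(\omega_0)/2$. This contradiction proves (c).

Assume (c), and let $F$ be as in Lemma \ref{outer}. Repeated integration by parts shows that $\Lambda(-1/\omega)$ is smooth at $\omega=0$, so it also satisfies the hypotheses of the lemma. Its outer function is $F(-1/z)$, up to a unimodular constant. Hence $F$ is bounded and uniformly H\"older continuous on $\R$, with any exponent $\alpha<1$.

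The Fourier multiplier $\mathcal F$ with symbol $F$ is causal, and $\cA(q)=\|\mathcal Fq\|_{L^2}^2$. For compactly supported $w$ this gives
\[
|B(w,v)|\le2\|\mathcal F\check w\|_{L^2(\R^+)}\,\cA(v)^{1/2}.
\]
Let $\varphi$ be a Schwartz function with integral $1$ and spectrum in $[-1,1]$, and put $F_n=F*n\varphi(n\,\cdot)$. Then $\|F-F_n\|_\infty\le Cn^{-\alpha}$, and the multiplier with symbol $F_n$ enlarges supports by at most $n$. If $w$ vanishes on $(0,n)$, it follows that $\|\mathcal F\check w\|_{L^2(\R^+)}\le Cn^{-\alpha}\|w\|_{L^2}$. Take $2\alpha>p$, and split $w$ over $(0,1)$ and the intervals $(2^j,2^{j+1})$. The Cauchy--Schwarz inequality gives
\[
B(w,v)^2\le C\cA(v)\int_0^\infty(1+s)^{-p}|w(s)|^2\dd s ,
\]
and by density this holds on the whole weighted space.

Thus $\chi(w)=\sup_v[B(w,v)-\cA(v)]$, which is a quarter of the square of a Hilbertian dual norm of $B(w,\cdot)$, is a continuous quadratic form. By \eqref{recover} and concatenation it satisfies \eqref{Ca} with $L$ in place of $\tilde L$. So $\psi=\Phi+\chi$ is a global free energy. As in Step 5 of the proof of Theorem \ref{main}, $\psi(e,w)\ge\psi(e,e^\dagger)=0$.
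\end{proof}

For $\lambda(s)=e^{-s^2}$ we have $\Lambda(\omega)=\frac12\sqrt\pi\,\omega^2e^{-\omega^2/4}$. This kernel satisfies the strict thermodynamic restriction of \cite{LN}, but not \eqref{PW}. By \eqref{minimum} and Theorem \ref{quadratic}, the corresponding law has no global free energy with fading memory. By Theorem \ref{main}, it nevertheless has a $C^1$ free energy on every range.

\begin{thebibliography}{99}
\small
\bibitem{LN} B. Lazzari, R. Nibbi, On the exponential decay of the Euler--Bernoulli beam with boundary energy dissipation, arXiv:1104.2998 (2011).
\bibitem{FGM} M. Fabrizio, C. Giorgi, A. Morro, Free energies and dissipation properties for systems with memory, Arch. Rational Mech. Anal. 125 (1994) 341--373.
\bibitem{DFG} L. Deseri, M. Fabrizio, M. Golden, The concept of minimal state in viscoelasticity: new free energies and applications to PDEs, Arch. Ration. Mech. Anal. 181 (2006) 43--96.
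\bibitem{Col} B. D. Coleman, Thermodynamics of materials with memory, Arch. Rational Mech. Anal. 17 (1964) 1--46.
\bibitem{Day69} W. A. Day, A theory of thermodynamics for materials with memory, Arch. Rational Mech. Anal. 34 (1969) 85--96.
\bibitem{Day72} W. A. Day, The Thermodynamics of Simple Materials with Fading Memory, Springer, 1972.
\bibitem{CO} B. D. Coleman, D. R. Owen, A mathematical foundation for thermodynamics, Arch. Rational Mech. Anal. 54 (1974) 1--104.
\bibitem{Wil} J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal. 45 (1972) 321--351.
\bibitem{FL} M. Feinberg, R. B. Lavine, How the Hahn--Banach theorem sheds bright light on fundamental questions in classical thermodynamics, arXiv:2604.22717 (2026).
\bibitem{DGG} L. Deseri, G. Gentili, M. Golden, An explicit formula for the minimum free energy in linear viscoelasticity, J. Elasticity 54 (1999) 141--185.
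\bibitem{FG} M. Fabrizio, J. M. Golden, Maximum and minimum free energies for a linear viscoelastic material, Quart. Appl. Math. 60 (2002) 341--381.
\bibitem{AFG} G. Amendola, M. Fabrizio, J. M. Golden, Thermodynamics of Materials with Memory, Springer, 2012.
\bibitem{GH} M. E. Gurtin, W. J. Hrusa, On the thermodynamics of viscoelastic materials of single-integral type, Quart. Appl. Math. 49 (1991) 67--85.
\bibitem{Gol} J. M. Golden, The minimum and other free energies for non-linear materials with memory, Quart. Appl. Math. 74 (2016) 137--164.
\bibitem{GG} C. Giorgi, J. M. Golden, Viscoelastic and electromagnetic materials with nonlinear memory, Materials 15 (2022) 6804.
\bibitem{RS} L. Rosier, E. D. Sontag, Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control, Systems Control Lett. 41 (2000) 237--249.
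\bibitem{Bou} T. Bousch, La condition de Walters, Ann. Sci. \'Ecole Norm. Sup. 34 (2001) 287--311.
\bibitem{FS} A. Fathi, A. Siconolfi, Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation, Invent. Math. 155 (2004) 363--388.
\bibitem{Ber} P. Bernard, Existence of $C^{1,1}$ critical sub-solutions of the Hamilton--Jacobi equation on compact manifolds, Ann. Sci. \'Ecole Norm. Sup. 40 (2007) 445--452.
\bibitem{Zav} M. Zavidovique, Existence of $C^{1,1}$ critical subsolutions in discrete weak KAM theory, arXiv:1004.0086 (2010).
\bibitem{BT} E. Bedford, B. A. Taylor, The Dirichlet problem for a complex Monge--Amp\`ere equation, Invent. Math. 37 (1976) 1--44.
\bibitem{WT} G. Weiss, M. Tucsnak, How to get a conservative well-posed linear system out of thin air. Part I. Well-posedness and energy balance, ESAIM Control Optim. Calc. Var. 9 (2003) 247--274.
\bibitem{Chen} G. Chen, S. G. Krantz, D. W. Ma, C. E. Wayne, H. H. West, The Euler--Bernoulli beam equation with boundary energy dissipation, in: Operator Methods for Optimal Control Problems, Dekker, 1987, pp. 67--96.
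\bibitem{HS} V. P. Havin, F. A. Shamoyan, Analytic functions with a Lipschitzian modulus of the boundary values, Zap. Nauchn. Sem. LOMI 19 (1970) 237--239.
\bibitem{PWb} R. E. A. C. Paley, N. Wiener, Fourier Transforms in the Complex Domain, Amer. Math. Soc., 1934.
\end{thebibliography}
\end{document}
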